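# A Graphical Criterion for Learning Disease Risk and Phenotype Accuracy from Biobank Data without True Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobanks link genotypes to electronic health records (EHR), but they rarely contain the true disease status. For a single disease, these data generally do not determine the genetic risk unless the risk model or the errors are restricted. We show that comorbid diseases can remove this obstacle, and we determine when they do. We model finite-valued latent diseases by the conditional independences of a directed acyclic graph, allowing pleiotropy and hidden confounders. The record depends on the genes only through the diseases, and its features may be arbitrarily dependent. Under rank and faithfulness conditions, with a noisy chart label to name the target disease, its genetic risk is identified if it screens off two other variables in the graph. The accuracy of every phenotyping rule is identified under a second, strictly stronger graphical condition. The graph need not be known. Both conditions are also necessary when the state probabilities and the record likelihood ratios are bounded away from zero. With a known graph, finite-valued confounders and sufficiently large finite genotype blocks, we give an estimator that is root-$N$ asymptotically normal at almost every parameter value. Here $N$ is the cohort size, and the number of chart labels may grow arbitrarily slowly.

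**Keywords:** EHR linked biobank data; Comorbidity; Identifiability; Measurement errors; d-separation; Tetrad constraints.

## 1 Introduction

### 1.1 Background

Genetic studies in EHR linked biobanks infer disease status from billing codes, laboratory values and clinical notes. These features are noisy, their errors are correlated, and chart review makes errors too. One would like to learn how the true disease depends on the genes, and how accurate a phenotyping rule is, without observing the truth or trusting a parametric model.

Liu, Wang and Hong (2024) set this goal and proposed the TUBE method. Their structural assumption is that the record and the genes are independent given one binary disease. That assumption alone gives only partial identification (Henry, Kitamura and Salanié, 2014). The reason is that part of the noise in the record can be reassigned to the disease without changing the observed law.

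Liu, Wang and Hong close by suggesting an extension to several phenotypes. We show that this extension changes the answer. A disease that cannot be learned alone can often be learned together with its complications.

### 1.2 Problem setup

Let $G=(G_1,\dots,G_q)$ consist of given blocks of baseline markers, such as groups of single nucleotide polymorphisms (SNPs) or vectors of risk scores. It ranges over $\mathcal G=\prod_i\mathcal G_i$, where each $\mathcal G_i$ has at least two points. Let $Y=(Y_1,\dots,Y_K)$ be unobserved diseases, each with a finite state space containing $0$ and $1$. The target $Y_1$ is binary. The joint state space $\mathcal Y$ has $L$ points.

The record $X$ takes values in any measurable space. We assume $X\perp G\mid Y$, so that

$$
\Pr(X\in R\mid G=g)=\sum_{y\in\mathcal Y}P_g(y)F_y(R). \tag{1}
$$

Here $P_g$ is the law of $Y$ given $G=g$, called the *kernel*, and $F_y$ is the law of $X$ given $Y=y$. We write $P_g\psi=\sum_yP_g(y)\psi(y)$. For identification, the left side of (1) is regarded as known for every $g$.

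Comorbidity is described by a directed acyclic graph (DAG) $\mathcal D$ with three kinds of vertices.

- The blocks have edges $G_i\to G_j$ for $i<j$ and no other parents. Their joint law is therefore unrestricted.
- Hidden factors $U_l$, if present, have no parents and point only to diseases.
- Every disease has at least one block among its parents. A block may point to many diseases.

A kernel is *generated* by $\mathcal D$ if, for some conditional probability tables $\theta_k$ and laws $\rho_l$,

$$
P_g(y)=\int\prod_{k=1}^K\theta_k(y_k\mid \text{parents of }Y_k)\prod_l\rho_l(du_l). \tag{2}
$$

Let $V$ be the set of blocks and diseases. A *split* is an ordered triple $(A,B,C)$ of disjoint subsets of $V$, with $A$ and $B$ nonempty, such that $C$ d-separates $A$ from $B$. Its *domain* is $D=A\cup B\cup C$.

To treat discrete and continuous markers together, we compare genotypes two at a time. For $g^0,g^1\in\mathcal G$ and $e\in\{0,1\}^q$, put $g^e=(g_1^{e_1},\dots,g_q^{e_q})$. For any distribution $\nu$ on $\{0,1\}^q$, we call $\nu(e)P_{g^e}(y)$ a *two-point law*. It lives on $\Omega=\{0,1\}^q\times\mathcal Y$, whose points we write as $\omega=(\omega_v)_{v\in V}$.

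A kernel is *Markov* if $\omega_A\perp\omega_B\mid\omega_C$ under every two-point law, for every split. Generated kernels are Markov. Without hidden factors the converse also holds, by the chain rule in a topological order. Our model consists of the Markov kernels.

The primary target is the risk $r(g)=P_g(Y_1=1)$. It determines the working logistic coefficient

$$
\bar\beta=\arg\max_\beta\mathbb E\,\ell\{r(G),\beta^{\mathsf T}w(G)\},\qquad \ell(r,x)=rx-\log(1+e^x),
$$

where $w(G)$ is a chosen feature vector with nonsingular second moment. The secondary target is the joint law of $(Y_1,X)$. It determines the true and false positive rates $S_a(t)=\Pr\{\sigma(X)>t\mid Y_1=a\}$ of any score $\sigma$. These give its receiver operating characteristic (ROC) curve and the area under it (AUC).

We observe $(X,G)$ for $N$ independent patients. For a random subset of $n$ of them, we also observe a bounded chart label $Y^*$ satisfying

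$$
\mathbb E(Y^*\mid G=g)=\lambda_0+\lambda_1r(g),\qquad \lambda_0\in\mathbb R\text{ and }\lambda_1>0\text{ unknown}. \tag{3}
$$

**Remark 1.** Condition (3) holds when $Y^*\perp G\mid Y_1$ and cases have larger labels on average. It gives $r$ only up to two unknown constants. We use it solely to name the target among the latent states.

### 1.3 Related literature and our contribution

Most identification results without true labels restrict the measurements. One line of work assumes conditionally independent surrogates (Hui and Walter, 1980; Allman, Matias and Rhodes, 2009). Egami and Shin (2026) allow this independence to be conditional on covariates as well. For several discrete latent variables, Gu (2022) showed that latent dependence can help identification, and Zhang, Wang and Gu (2026) recover latent causal structure. Both use conditionally independent items and a measurement graph. Other approaches use tail restrictions (Jochmans, Henry and Salanié, 2017) or a parametric risk model (Hong, Liao and Cai, 2019).

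The idea that changing environments and a latent graph can reveal latent variables comes from causal representation learning. The closest results are those of Zhang, Xie, Ng and Zheng (2024) and Ng et al. (2026). Their latent variables are continuous and are observed through a noiseless invertible map. In (1), even a known model need not reveal any patient's status. Linear symmetries of Gaussian graphical models were determined by Draisma and Zwiernik (2017). Those maps act on the variables, whereas the maps arising from (1) act on the whole probability table.

Our main contribution is a pair of exact graphical criteria, one for the risk and one for phenotype accuracy. They hold for every graph of the above form under rank and faithfulness conditions, with an overlap condition for necessity (Theorems 1 and 2). They require no link function, no independence among surrogates and no anchor feature. We prove that the conditions on the kernel hold generically for large finite blocks, and in a classical liability threshold model (Proposition 1). Without pleiotropy or hidden factors, one SNP per binary disease can replace faithfulness (Proposition 2). Theorem 3 gives root-$N$ inference for finite-valued markers and a known graph, at almost every parameter value.

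The proof has two main steps. We first classify the $2\times2$ determinant constraints on expectations in a discrete Bayesian network. This is a counterpart of the tetrad representation theorem for linear models (Spirtes, Glymour and Scheines, 2000). We then show that an invertible linear map preserving constants and these constraints can only relabel the values of a conditioning set. This step is in the spirit of the rank-one preserver theorem of Marcus and Moyls (1959).

## 2 Three-stage learning with comorbid diseases

### 2.1 Overview of the identification strategy

Adding independent noise to a disease preserves a conditional independence in which that disease stands on one side. It generally destroys one in which the disease must be conditioned on. This suggests the first criterion.

**Definition 1.** The target *screens* if there are distinct $a,b\in V\setminus\{Y_1\}$ and a set $C\subseteq V\setminus\{a,b,Y_1\}$ such that $C\cup\{Y_1\}$ d-separates $a$ from $b$, but $C$ does not.

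Phenotype accuracy also involves how the target occurs together with other diseases. Order the splits by writing $(A,B,C)\preceq(\tilde A,\tilde B,\tilde C)$ when

$$
A\subseteq\tilde A,\qquad B\subseteq\tilde B,\qquad \tilde C\subseteq C,\qquad D\subseteq\tilde D .
$$

The larger split expresses the stronger independence. Maximality always refers to this order.

**Definition 2.** A set $J$ of diseases is *cut* if some maximal split has $J\subseteq D$, $J\not\subseteq A$ and $J\not\subseteq B$. The target is *exposed* if every set of diseases containing it is cut.

Lemma A4 shows that the target screens exactly when $\{Y_1\}$ is cut. An exposed target therefore screens.

The noise argument is only a motivation. A competing explanation of (1) may mix all $L$ states at once and may use a different graph. Theorem 1 covers such explanations too.

### 2.2 Stage I: fitting the latent network

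For estimation, let $\mathcal G$ be finite, with $p(g)=\Pr(G=g)>0$. Suppose that (2) holds with a known graph and known finite state spaces for the diseases and hidden factors. Fix a partition of the record space into $d\ge L$ cells, and let $Z$ be the cell containing $X$.

Let $H$ be the $d\times L$ matrix with entries $\Pr(Z=j\mid Y=y)$. Let $\Pi$ be the $L\times|\mathcal G|$ matrix with columns $P_g$. Choose any global maximizer of

$$
\sum_{i=1}^N\log (H\Pi)_{Z_i,G_i}
$$

over $\vartheta=(H,\theta,\rho)$, with all tables unrestricted. Write $\widehat\Pi$ and $\widehat P_g$ for the fitted kernel. The maximizer is usually not unique, since the full network is not identified.

### 2.3 Stage II: naming the target disease

Let $\bar Y_g^*$ be the mean chart label among labeled patients with genotype $g$. Choose $\widehat E\subseteq\mathcal Y$ to minimize

$$
\min_{a\in\mathbb R,\ b\ge0}\ \sum_g\{\bar Y_g^*-a-b\widehat P_g(E)\}^2 \tag{4}
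$$

over subsets $E$, and put $\widehat r(g)=\widehat P_g(\widehat E)$. The labels enter only through this finite choice.

### 2.4 Stage III: risk modeling and phenotype validation

Let $\widehat\beta$ maximize $\sum_i\ell\{\widehat r(G_i),\beta^{\mathsf T}w(G_i)\}$. For validation, let $\widehat p$ be the vector of genotype frequencies and let $^+$ denote the Moore–Penrose inverse. Define

$$
\widehat\gamma_1(g)=\frac{\{\widehat\Pi^+\operatorname{diag}(1_{\widehat E})\,\widehat\Pi\,\widehat p\}(g)}{\widehat p(g)},\qquad \widehat\gamma_0=1-\widehat\gamma_1 .
$$

The population version satisfies $\mathbb E\{\gamma_1(G)\mid Y\}=Y_1$. It plays the role of the bridge functions in Egami and Shin (2026), but it is computed from genes. For a fixed score $\sigma$, put

$$
\widehat S_a(t)=\frac{\sum_i\widehat\gamma_a(G_i)1\{\sigma(X_i)>t\}}{\sum_i\widehat\gamma_a(G_i)},\qquad a=0,1 .
$$

Let $\widehat{\mathrm{AUC}}$ be the Mann–Whitney statistic with the same case and control weights.

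## 3 Identification and asymptotic analysis

A *tetrad* is a linearly independent quadruple $(\phi_{00},\phi_{01},\phi_{10},\phi_{11})$ of real functions on $\Omega$. It *vanishes* for a kernel if

$$
\mathbb E\phi_{00}\,\mathbb E\phi_{11}=\mathbb E\phi_{01}\,\mathbb E\phi_{10} \tag{5}
$$

under every two-point law of that kernel. It is *structural* if it vanishes for every kernel generated by $\mathcal D$.

**Assumption 1 (rank).** (i) The $L$ measures $F_y$ are linearly independent. (ii) The $L$ functions $g\mapsto P_g(y)$ are linearly independent.

**Assumption 2 (faithfulness).** The kernel is Markov, and every tetrad that vanishes for it is structural.

**Remark 2.** Assumption 1(i) allows arbitrarily noisy records and does not say which feature measures which disease. Assumption 2 excludes accidental determinant identities. It is stronger than faithfulness to conditional independences alone. Proposition 1 shows that it is nevertheless generic, as Meek (1995) showed for the usual notion.

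A model $(\mathcal D,P,F)$ satisfying both assumptions is *admissible*. A *rival* is a model $(\mathcal D',P',F')$ on the same blocks that gives the same left side of (1) and is of either of two kinds:

- an admissible model, with any graph, number of diseases and finite state spaces;
- a model with the same graph and state spaces and a Markov kernel, with no rank or faithfulness requirement.

**Theorem 1 (sufficiency).** *Let $(\mathcal D,P,F)$ be admissible, and consider any rival, with latent state $Y'\in\mathcal Y'$.*

*(a) If the target screens, there is a set $E\subseteq\mathcal Y'$ such that $P'_g(E)=r(g)$ for every $g$.*

*(b) If the target is exposed, then $(1\{Y'\in E\},X)$ in the rival and $(Y_1,X)$ in the true model have the same law given $G=g$, for every $g$.*

*(c) In either case, if both models satisfy (3) for the same label, then $E=\{y':y'_1=1\}$.*

**Theorem 2 (necessity).** *Let $(\mathcal D,P,F)$ be admissible. Suppose that, for some $\epsilon>0$ and all $g,y,\tilde y$,*

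$$
P_g(y)\ge\epsilon,\qquad F_y\ge\epsilon F_{\tilde y}. \tag{6}
$$

*(a) If the target does not screen, then for all small $|t|$ there is an admissible rival on the same graph with risk $r-t$.*

*(b) If the target is not exposed, there is a continuum of admissible rivals on the same graph with pairwise different laws of $X$ among cases.*

*If $Y^*$ is a coordinate of $X$ and (3) holds, these rivals also satisfy (3).*

Thus, under Assumptions 1 and 2 and conditions (3) and (6), **the risk is identified if and only if the target screens. The accuracy of all phenotyping rules is identified if and only if the target is exposed.**

We next show that the assumptions on the kernel hold widely.

**Proposition 1.** *A generated kernel satisfies Assumptions 1(ii) and 2 in each of the following cases.*

*(a) Each $\mathcal G_i$ is finite with at least $2L^2$ points, each hidden factor has a fixed finite number of states (at least two), and $(\theta,\rho)$ lies in a certain open set of full Lebesgue measure.*

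*(b) There are no hidden factors and all diseases are binary. Each block $G_i=(G_{ik})_k$ ranges over a Euclidean space, with one coordinate for each disease $k$ to which it points. For each configuration $z$ of the parent diseases,*

$$
\theta_k(1\mid z,g)=\Phi\Big(a_{kz}+\sum_{i:\,G_i\to Y_k}g_{ik}\Big),
$$

*where $\Phi$ is the normal distribution function and, for each $k$, the $a_{kz}$ are distinct.*

In (a), $O(\log L)$ SNPs per block suffice. Additive logistic networks can fail Assumption 2, since a constant odds ratio is an accidental tetrad constraint. The next result covers them when there is no pleiotropy.

Call a model *private* if it has $K=q$ binary diseases, no hidden factors and a generated kernel, and block $k$ points to disease $k$ and to no other disease. Write $p_{kz}(g_k)=\theta_k(1\mid z,g_k)$.

**Proposition 2.** *Consider a private model satisfying Assumption 1(i). Suppose that every $p_{kz}$ is nonconstant, and that $p_{kz}$ is not an affine function of $p_{kz'}$ when $z\ne z'$. If $Y_1$ has a child, the conclusions of Theorem 1 hold for every private model, on any graph, that gives the same left side of (1).*

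For example, take $g_k\in\{0,1,2\}$ and $p_{kz}(g_k)=\operatorname{expit}(a_{kz}+b_kg_k)$ with $b_k\ne0$. The ratio

$$
\frac{p_{kz}(2)-p_{kz}(1)}{p_{kz}(1)-p_{kz}(0)}=\frac{e^{b_k}(1+e^{a_{kz}})}{1+e^{a_{kz}+2b_k}}
$$

is invariant under affine maps of $p_{kz}$ and strictly monotone in $a_{kz}$. The condition on the tables therefore holds whenever the intercepts of each disease are distinct.

Finally, we turn to the estimators.

**Theorem 3.** *Assume the setting of Section 2.2 and condition (3). Suppose that either*

*(i) every block has at least $2L^2$ values and the target screens, or*

*(ii) the model is private, every block has at least three values, and the target has a child.*

*Then the following holds for Lebesgue-almost every $\vartheta$, and every $F$ with cell probabilities $H$. As $n,N\to\infty$ at any relative rate, $\sqrt N(\widehat r-r,\widehat\beta-\bar\beta)$ converges to a centered Gaussian vector. If the target is exposed, as it always is in case (ii), then $\sqrt N(\widehat S_a-S_a)_{a=0,1}$ converges weakly in $\ell^\infty(\mathbb R)^2$ to a centered Gaussian process. In that case $\sqrt N(\widehat{\mathrm{AUC}}-\mathrm{AUC})$ also has a centered Gaussian limit.*

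The working logistic model may be misspecified, and no smoothness of $F_y$ is needed.

## 4 Examples

We use one observation from the proof of Lemma A4. If Definition 1 holds with $C=V\setminus\{a,b,Y_1\}$, then some maximal split has domain $V$ and conditions on $Y_1$. The target is then exposed.

**One disease.** For $K=1$ there are no splits, and Theorem 2 recovers the known failure of identification. The composite likelihood of Liu, Wang and Hong (2024) takes the same value at all these rivals. Under (6), the strict concavity in their Assumption 2 therefore requires a further restriction on the model. Their simulations impose one, by using a basis that is additive in the markers.

**A disease with a complication.** Suppose that $G_1$ points to no disease except $Y_1$, that no hidden factor points to $Y_1$, and that $Y_1\to Y_2$. Given all of $V\setminus\{G_1,Y_2\}$, every path from $G_1$ to $Y_2$ is blocked at its first or second interior vertex. Omitting $Y_1$ opens $G_1\to Y_1\to Y_2$. The target is therefore exposed, whatever pleiotropy and confounding affect the other diseases.

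**A confounded complication.** Take $G_1\to Y_1\to Y_2\leftarrow G_2$, with a hidden factor pointing to both diseases. Up to order, the only split is $(\{Y_1\},\{G_2\},\{G_1\})$. The target does not screen.

**Complete pleiotropy.** Let a single block point to three diseases, with either $Y_2\to Y_1\to Y_3$ or $Y_2\leftarrow Y_1\to Y_3$. The target is exposed. Identification thus does not require a variant specific to any disease.

**Risk without accuracy.** Add to the previous example a disease $Y_4$ that is a child of every other vertex. Up to order, the only split is $(\{Y_2\},\{Y_3\},\{G_1,Y_1\})$. The target screens, but $\{Y_1,Y_4\}$ is not cut. Under the conditions of Theorems 1 and 2, the entire risk function is identified, while the sensitivity of some phenotyping rule is not.

## 5 Discussion

Conditional independence among diseases can do the work usually assigned to conditional independence among surrogates. Theorems 1 and 2 say when it does. They also show that risk modeling and phenotype validation are different identification problems.

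The results have several limits. We retain $X\perp G\mid Y$, and the rank condition becomes more demanding as diseases are added. With hidden factors, necessity refers to the model defined by conditional independences. Further constraints on generated kernels, such as those of Verma and Pearl (1990), may identify more. Theorem 3 is pointwise, excludes a null set and requires a global maximizer. Its variances may be large when genetic effects are weak, and we have not studied efficiency or finite-sample performance. For continuous markers we prove identification only.

# Appendix

## A Tetrads and the linear maps that preserve them

We use the following facts about d-separation, written $\perp_d$ (Pearl, 1988, Section 3.3; Lauritzen, 1996, Section 3.2).

- **(D1)** $A\perp_dB\mid C$ holds exactly when $a\perp_db\mid C$ for all $a\in A$ and $b\in B$. It remains true when vertices are moved from $A$ or $B$ into $C$.
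- **(D2)** If $A\perp_dB\mid C$ and $A\perp_dB\mid C\cup\{v\}$, then $v\perp_dA\mid C$ or $v\perp_dB\mid C$.
- **(D3)** Suppose that $A\cup B\cup C$ contains the parents of all its vertices. If no set consisting of one of these vertices and its parents meets both $A$ and $B$, then $A\perp_dB\mid C$.

Let $\mathcal F_A$ be the space of functions of $\omega_A$. For a split $s=(A,B,C)$ and a value $c$ of $\omega_C$, write $1_c=1\{\omega_C=c\}$. When $C$ is empty there is one value $c$, and $1_c=1$. Let $\mathfrak T(s,c)$ be the set of tetrads of the form

$$
\phi_{ab}=1_c\,\alpha_a\beta_b,\qquad \alpha_0,\alpha_1\in\mathcal F_A,\quad\beta_0,\beta_1\in\mathcal F_B .
$$

These four functions are linearly independent exactly when both pairs are. Let $\mathfrak T$ be the union of all the sets $\mathfrak T(s,c)$.

A kernel is Markov if and only if every member of $\mathfrak T$ vanishes for it. Indeed, conditional independence implies (5). Conversely, choosing indicators for $\alpha_a$ and $\beta_b$ gives every $2\times2$ minor of the probability table at $c$.

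**Lemma A1.** *For a tetrad, the following are equivalent: (i) it is structural; (ii) it vanishes for all generated kernels with binary hidden factors; (iii) it belongs to $\mathfrak T$.*

*Proof.* Only (ii) $\Rightarrow$ (iii) needs proof.

*Factorization.* Give every block and hidden factor two states, and give every vertex $v$ a table $\theta_v$. The entries for nonzero states serve as free coordinates. The resulting law on $\Omega$ is a two-point law of a generated kernel. Hence the polynomials $u_{ab}(\theta)=\mathbb E_\theta\phi_{ab}$ satisfy

$$
u_{00}u_{11}=u_{01}u_{10}.
$$

For a configuration $x$ of all vertices, let $\delta_x$ be the tables that set each $v$ to $x_v$ regardless of its parents. Then $u_{ab}(\delta_x)=\phi_{ab}(x_V)$, so no $u_{ab}$ is zero.

Let $f_0$ be a greatest common divisor of $u_{00}$ and $u_{01}$, and put $h_b=u_{0b}/f_0$. Then $h_0u_{11}=h_1u_{10}$ with $h_0,h_1$ coprime. So $f_1=u_{10}/h_0$ is a polynomial, and $u_{ab}=f_ah_b$ for all $a,b$.

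Let $W_f$ be the set of vertices whose tables occur in $f_0$ or $f_1$, and define $W_h$ likewise. Each $u_{ab}$ has total degree at most one in each table, and degrees add under multiplication. Thus $W_f\cap W_h=\varnothing$. Put $\alpha_a(x)=f_a(\delta_x)$ and $\beta_b(x)=h_b(\delta_x)$. These are nonzero functions of $x_{W_f}$ and $x_{W_h}$ respectively, and $\phi_{ab}=\alpha_a\beta_b$. Since the factors involve disjoint coordinates and the product involves no hidden coordinate, neither factor does.

*Boundary vertices are fixed.* Suppose that $v\in W_h$ has a parent $v'\notin W_h$. Some $h_b$ involves an entry of $\theta_v(\cdot\mid z)$, for some parent configuration $z$. Take any $a$ and $x$ with $\alpha_a(x)\ne0$, and substitute $\delta_x$ for all tables outside $W_h$.

After this substitution, $u_{ab}$ equals $\alpha_a(x)h_b$, which still involves row $z$. But $v'$ is now set to $x_{v'}$, so $u_{ab}$ involves only rows of $\theta_v$ that agree with that value. Therefore $x_{v'}=z_{v'}$.

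Both $\alpha_0$ and $\alpha_1$ thus vanish unless coordinate $v'$ takes one fixed value. In particular, $v'\in W_f\cap V$. The same argument applies with $f$ and $h$ exchanged.

*Separation.* Let $C$ consist of all such parents, for both sides, and let $c$ list their fixed values. The set $W_f\cup W_h$ contains the parents of all its vertices. Each of its vertices lies, together with its parents, in $W_f\cup C$ or in $W_h\cup C$. By (D3) and (D1), $C$ d-separates

$$
A=(W_f\setminus C)\cap V\quad\text{from}\quad B=(W_h\setminus C)\cap V .
$$

Extracting $1_c$ from the factors gives the required form. Linear independence forces $A$ and $B$ to be nonempty. ∎

Give the set of all tetrads the real Zariski topology, in which the closed sets are the common zero sets of polynomials.

**Lemma A2.** *The set $\mathfrak T$ is closed. Its irreducible components are the sets $\mathfrak T(s,c)$ with $s$ maximal, and these are distinct.*

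*Proof.* Membership in $\mathfrak T(s,c)$ consists of two conditions. Each $\phi_{ab}$ lies in the linear space $1_c\mathcal F_{A\cup B}$, and the matrix of values indexed by $(a,\omega_A)$ and $(b,\omega_B)$ has rank at most one. So the set is closed. It is irreducible because it is a polynomial image of a nonempty Zariski-open subset of a vector space.

It remains to show that $\mathfrak T(s,c)\subseteq\mathfrak T(\tilde s,\tilde c)$ exactly when $s\preceq\tilde s$ and $\tilde c=c_{\tilde C}$. If the latter holds, absorb each indicator $1\{\omega_v=c_v\}$, for $v\in C\setminus\tilde C$, into the side of $\tilde s$ containing $v$.

Conversely, take $\alpha_0=\beta_0=1$, and take $\alpha_1$ and $\beta_1$ injective in $\omega_A$ and $\omega_B$. Suppose that $1_c\alpha_a\beta_b=1_{\tilde c}\tilde\alpha_a\tilde\beta_b$ for all $a,b$. The case $a=b=0$ gives $\tilde C\subseteq C\subseteq\tilde D$ and $\tilde c=c_{\tilde C}$. On $\{\omega_C=c\}$ we have $\alpha_1=\tilde\alpha_1/\tilde\alpha_0$, so $A\subseteq\tilde A$. Likewise $B\subseteq\tilde B$. ∎

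The next lemma is the main step. Primes refer to a second graph, and linear maps act on tetrads entry by entry.

**Lemma A3.** *Let $T:\mathbb R^\Omega\to\mathbb R^{\Omega'}$ be a linear bijection with $T1=1$ and $T\mathfrak T=\mathfrak T'$. For every maximal split $(A,B,C)$,*

$$
T(\chi\psi)=T\chi\cdot T\psi\qquad(\chi\in\mathcal F_C,\ \psi\in\mathcal F_D), \tag{A1}
$$

$$
T(\alpha\beta)=T\alpha\cdot T\beta\qquad(\alpha\in\mathcal F_A,\ \beta\in\mathcal F_B). \tag{A2}
$$

*Proof.* The map $T$ matches irreducible components. By Lemma A2 it induces a bijection $(s,c)\mapsto(s',c')$ between pairs whose splits are maximal. At this point $s'$ may depend on $c$ as well as on $s$. Put $Q(s,c)=\{\omega':\omega'_{C'}=c'\}$.

The entries of the tetrads in $\mathfrak T(s,c)$ span $1_c\mathcal F_D$. Hence $T(1_c\psi)$ vanishes outside $Q(s,c)$ for all $\psi\in\mathcal F_D$. Since $\sum_cT1_c=1$, the sets $Q(s,c)$ cover $\Omega'$ for each fixed $s$.

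Let $\kappa$ and $\kappa'$ be the numbers of maximal splits in the two graphs. The covering property and the bijection give

$$
\kappa\le\sum_{s}\sum_c\frac{|Q(s,c)|}{|\Omega'|}
=\sum_{s'}\sum_{c'}\frac{|\{\omega'_{C'}=c'\}|}{|\Omega'|}=\kappa' .
$$

The same argument for $T^{-1}$ gives $\kappa'\le\kappa$. Equality therefore holds, and every one of these covers is a partition.

The terms of $T\psi=\sum_cT(1_c\psi)$ now have disjoint supports. Thus

$$
T(1_c\psi)=1_{Q(s,c)}\,T\psi\qquad(\psi\in\mathcal F_D).
$$

Taking $\psi=1$ gives $T1_c=1_{Q(s,c)}$, and (A1) follows by linearity.

For (A2), we may assume that $\alpha$ and $\beta$ are nonconstant. The tetrad $(1_c,1_c\beta,1_c\alpha,1_c\alpha\beta)$ has its image in $\mathfrak T'$. Every member of $\mathfrak T'$ satisfies $\phi_{00}\phi_{11}=\phi_{01}\phi_{10}$ pointwise. This gives (A2) on $Q(s,c)$, for each $c$. ∎

**Lemma A4.** *The target screens if and only if $Y_1\in C$ for some maximal split $(A,B,C)$, that is, if and only if $\{Y_1\}$ is cut.*

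*Proof.* Let $a,b,C$ be as in Definition 1, and take a maximal split $\tilde s$ above $(\{a\},\{b\},C\cup\{Y_1\})$. If $Y_1\notin\tilde C$, then $\tilde C\subseteq C\subseteq\tilde D$. By (D1), $a\perp_db\mid C$, a contradiction.

Conversely, let $(A,B,C)$ be maximal with $Y_1\in C$, and put $C_0=C\setminus\{Y_1\}$. If $A\perp_dB\mid C_0$, then (D2) and (D1) allow $Y_1$ to be moved into one of the two sides, contradicting maximality. So some $a\in A$ and $b\in B$ are separated by $C$ but not by $C_0$. ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\mathcal U$ be the span of the observed functions $g\mapsto\Pr(X\in R\mid G=g)$. By Assumption 1(i), the functions $y\mapsto F_y(R)$ span $\mathbb R^{\mathcal Y}$. By Assumption 1(ii), $\psi\mapsto(g\mapsto P_g\psi)$ is then an isomorphism onto $\mathcal U$.

The same holds for the rival. For a rival of the second kind, Assumption 1 is forced, since it has $L$ states and $\dim\mathcal U=L$. We obtain a linear bijection $T:\mathbb R^{\mathcal Y}\to\mathbb R^{\mathcal Y'}$ with

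$$
P'_g(T\psi)=P_g\psi,\qquad T\{F_\cdot(R)\}=F'_\cdot(R),\qquad T1=1. \tag{B1}
$$

Extend $T$ to functions of $(e,y)$ by applying it for each fixed $e$. By (B1), a tetrad vanishes for $P$ exactly when its image vanishes for $P'$. By Assumption 2 and Lemma A1, the tetrads vanishing for $P$ are those in $\mathfrak T$. For an admissible rival it follows that $T\mathfrak T=\mathfrak T'$.

For a rival of the second kind, its Markov property gives $T^{-1}\mathfrak T\subseteq\mathfrak T$. The descending chain of closed sets $T^{-j}\mathfrak T$ stabilizes by Hilbert's basis theorem. Since $T$ is invertible, $T\mathfrak T=\mathfrak T$. So Lemma A3 applies in both cases.

(a) By Lemma A4 and (A1), $(Ty_1)^2=T(y_1^2)=Ty_1$. Hence $Ty_1=1_E$ for some set $E$, and (B1) gives $P'_g(E)=r(g)$. The set $E$ is nonempty and proper because $T$ is injective and fixes constants.

(b) We show that

$$
T(y_1\psi)=1_E\,T\psi\qquad\text{for all }\psi\in\mathbb R^{\mathcal Y}. \tag{B2}
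$$

First let $\psi=\psi_J=\prod_{k\in J}\psi_k(y_k)$, where $J$ is a set of diseases not containing the target. We use induction on $|J|$. The empty case is part (a). For nonempty $J$, choose a maximal split that cuts $J\cup\{Y_1\}$. There are three cases.

- If $Y_1\in C$, use (A1).
- If some $k\in J$ lies in $C$, then (A1) and induction give
$$
T(y_1\psi_J)=T\psi_k\cdot 1_E\,T\psi_{J\setminus\{k\}}=1_E\,T\psi_J .
$$
- Otherwise $J\cup\{Y_1\}$ lies in $A\cup B$ and meets both sides. Say $Y_1\in A$, so that $J\cap B\ne\varnothing$. Then (A2) and induction give
$$
T(y_1\psi_J)=1_E\,T\psi_{J\cap A}\cdot T\psi_{J\cap B}=1_E\,T\psi_J .
$$

By linearity, (B2) holds for all $\psi$ free of $y_1$. A general function has the form $\psi=\psi^{(0)}+y_1\psi^{(1)}$, with $\psi^{(0)},\psi^{(1)}$ free of $y_1$. Both sides of (B2) then equal $1_E(T\psi^{(0)}+T\psi^{(1)})$.

Now (B1) and (B2) give $P'_g\{1_EF'_\cdot(R)\}=P_g\{y_1F_\cdot(R)\}$ for every event $R$. The laws of $X$ given $G$ also agree, so (b) follows.

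(c) By (3), the rival's risk is $a+br$ for some $b>0$. Assumption 1(ii) for the rival gives $y'_1=a+b1_E$. Hence $E=\{y'_1=1\}$. ∎

**Proof of Theorem 2.** Take a set $J$ of diseases that contains the target and is not cut. In (a), take $J=\{Y_1\}$, using Lemma A4. Define commuting operators $\Delta_k$, and from them $\Delta$ and $T$, by

$$
\Delta_k\psi=\psi|_{y_k=1}-\psi|_{y_k=0},\qquad \Delta=\prod_{k\in J}\Delta_k,\qquad T=\mathrm{Id}+t\Delta .
$$

We have $\Delta1=0$ and $\Delta^2=0$, so $T^{-1}=\mathrm{Id}-t\Delta$. Define $P'$ and $F'$ by (B1). They have total mass one, and by (6) they are nonnegative when $|t|<2^{-K}\epsilon$. They reproduce (1) and satisfy Assumption 1.

Consider a maximal split $s$. If $J\not\subseteq D$, then $\Delta$ annihilates $\mathcal F_D$. Otherwise $J$ lies within one side, say $A$, and $T(1_c\alpha\beta)=1_c(T\alpha)\beta$. In both cases $T$ and $T^{-1}$ preserve $\mathfrak T(s,c)$. The tetrads vanishing for $P'$ are therefore exactly those in $T\mathfrak T=\mathfrak T$. So the rival is admissible.

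Let $\eta=\prod_{k\in J}1\{y_k=1\}$, so that $\Delta\eta=1$. By Assumption 1(i), some simple function $\xi$ satisfies $\mathbb E\{\xi(X)\mid Y\}=\eta(Y)$. Its conditional mean in the rival is $T\eta=\eta+t$.

If $J=\{Y_1\}$, the rival's risk is $P_g(T^{-1}y_1)=r(g)-t$. The mean of $\xi(X)$ among its cases is $1+t$.

If $|J|\ge2$, then $\Delta y_1=0$ and the risk is unchanged. However,

$$
\mathbb E'\{Y'_1\xi(X)\mid G=g\}=P_g\{T^{-1}(\eta+ty_1)\}=P_g\eta-t\{1-r(g)\}.
$$

In both cases the mean of $\xi(X)$ among cases is strictly monotone in $t$. Finally, the risk changes by at most a constant, so (3) is preserved. ∎

## C Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For $I\subseteq\{1,\dots,q\}$, define

$$
\mathcal S_I(P)=\operatorname{span}\{P_g\otimes P_{\tilde g}:g_I=\tilde g_I\}\subseteq\mathbb R^{L^2}.
$$

Let $\mathcal S_I$ be the sum of these spaces over all generated kernels with the same hidden laws as $P$. Call $P$ *saturated* if $\mathcal S_I(P)=\mathcal S_I$ for all $I$ and the hidden laws have full support.

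*Saturation implies the assumptions.* If $P_g\psi=0$ for all $g$, the form $\psi\otimes1$ vanishes on $\mathcal S_\varnothing$. That space contains the tensor square of every point mass, so $\psi=0$. This is Assumption 1(ii).

Suppose that a tetrad vanishes for $P$. The difference of the two sides of (5) is a homogeneous quadratic in $\nu$, so each of its coefficients is zero. The coefficient of $\nu(e)\nu(\tilde e)$ is a fixed bilinear form in $(P_{g^e},P_{g^{\tilde e}})$. As $g^0,g^1$ vary, $(g^e,g^{\tilde e})$ ranges over all pairs that agree on $I=\{i:e_i=\tilde e_i\}$. By saturation, the tetrad vanishes for all generated kernels with these hidden laws.

Tables can use $U_l$ only through the indicator of one state, and they can replace that indicator by the constant $0$ or $1$. They can therefore imitate a binary factor with three different success probabilities. Equation (5) has degree at most two in each such probability, so it holds for all of their values. By Lemma A1, the tetrad is structural.

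*Case (a).* Fix $I$ and the hidden laws. Choose a basis of $\mathcal S_I$ of the form $P^{(j)}_{g_j}\otimes P^{(j)}_{\tilde g_j}$, where $g_j$ and $\tilde g_j$ agree on $I$. It has at most $L^2$ members. In each block choose points $a_{ij},b_{ij}$, all distinct. Let $\bar g_j=(a_{ij})_i$. Let $\check g_j$ have coordinates $a_{ij}$ for $i\in I$ and $b_{ij}$ otherwise.

Build one kernel whose tables at $\bar g_j$ and $\check g_j$ copy those of $P^{(j)}$ at $g_j$ and $\tilde g_j$. Every disease has a genetic parent. So two prescriptions concern the same rows only if they have the same $j$ and all genetic parents of that disease lie in $I$. In that case they agree. This kernel attains $\mathcal S_I$.

Now consider the positive parameters $(\theta,\rho)$ at which every $\dim\mathcal S_I(P)$ is as large as possible. Each of these conditions holds outside the common zeros of some minors, not all identically zero. So this set is open and has full measure. By the construction above, its kernels are saturated.

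*Case (b).* For a pair of genotypes agreeing on $I$, let $x_k$ and $\tilde x_k$ be the two genetic sums for disease $k$. They coincide if all its genetic parents lie in $I$, and they are otherwise free of constraints.

A bilinear form in $(P_g,P_{\tilde g})$ is a polynomial in the table entries. Its degree is at most two in the entries driven by any one of these sums. It is therefore enough to prove that the functions $1$, $\Phi(x+a)$ and $\Phi(x+a)\Phi(x+b)$, with $a\le b$ in a finite set, are linearly independent.

Take a linear relation with coefficients $c_0$, $c_a$ and symmetric $c_{ab}$. Differentiating and dividing by the normal density gives

$$
\sum_ae^{-ax-a^2/2}\Big\{c_a+2\sum_bc_{ab}\Phi(x+b)\Big\}=0 .
$$

As $x\to-\infty$, the terms containing $\Phi$ decay faster than any exponential. Hence all $c_a=0$. Multiplying by $e^{-\tau x}$ for large $\tau$ and integrating over $\mathbb R$ gives

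$$
\sum_{a,b}c_{ab}\,\frac{e^{ab+\tau(a+b)}}{\tau+a}=0 .
$$

Distinct exponentials are linearly independent over the rational functions, and terms with the same $a+b$ have distinct poles. So all $c_{ab}=0$, and then $c_0=0$. ∎

**Proof of Proposition 2.** For two diseases, this argument is related to the uniqueness of block-term tensor decompositions (De Lathauwer, 2008).

Let $Y_k$ be a disease with no children. Write $x=y_{-k}$, and let $z(x)$ be the configuration of its parent diseases. For any $\phi$,

$$
P_g\phi=\sum_xP_{g_{-k}}(x)\,v_x(g_k),\qquad
v_x=\phi(x,0)+\{\phi(x,1)-\phi(x,0)\}\,p_{k,z(x)}. \tag{C1}
$$

Since $p_{kz}$ is nonconstant, $v_x=0$ only if $\phi(x,\cdot)=0$. Induction on $K$ now gives Assumption 1(ii).

We claim that if $P_g\phi=\prod_jf_j(g_j)$ with every $f_j$ nonconstant, then every disease with a child is constant on the support of $\phi$. By (C1) and linear independence, $v_x=\tilde\phi(x)f_k$, where $P_{g_{-k}}\tilde\phi=\prod_{j\ne k}f_j$. If $\tilde\phi(x)=0$, then $\phi(x,\cdot)=0$. If $\tilde\phi(x)\ne0$, then $p_{k,z(x)}$ is a nonconstant affine function of $f_k$. By hypothesis this determines $z(x)$. So the parents of $Y_k$ are constant on the support of $\phi$. Induction on $K$, applied to $\tilde\phi$, proves the claim.

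A competing private model also has $2^K$ states. As in Theorem 1, it satisfies Assumption 1, and there is a map $T$ satisfying (B1). None of its functions $p'_{kz}$ equals a constant $c$. Otherwise the nonzero function $1\{\text{parents}=z\}(y'_k-c)$ would have mean zero for every $g$.

Thus $P_g(T^{-1}1_{y'})=P'_g(y')$ is a product of nonconstant factors, one for each block. By the claim, $y_1$ is constant on the support of $T^{-1}1_{y'}$. Let $E$ be the set of $y'$ for which that constant is $1$. Then $T^{-1}(1_E\psi')=y_1T^{-1}\psi'$ for all $\psi'$, which is (B2). The conclusions follow as in Theorem 1. ∎

## D Proof of Theorem 3

*A smooth representative of the fit.* The map $m(\vartheta)=H\Pi$ is polynomial on a compact product of simplices $\Theta$. Let $\mathcal Z$ be the real Zariski closure of its image. We use three standard facts (Bochnak, Coste and Roy, 1998, Sections 2.8, 3.3 and 9.6):

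- $\mathcal Z$ is irreducible, and its dimension is the maximal rank of the Jacobian of $m$.
- Its singular points form a proper algebraic subset.
- Near a nonsingular point, it is a smooth manifold of that dimension.

Hence almost every true value $\vartheta_0$ is interior, has maximal Jacobian rank, and has a nonsingular image $m_0$. Almost every $\vartheta_0$ also has a neighborhood on which $H$ has rank $L$ and Proposition 1(a) or Proposition 2 applies. In case (ii), this is because the conditions of Proposition 2 are rank conditions that can be met with three genotype values.

Fix such a $\vartheta_0$. There $m$ is a submersion into $\mathcal Z$. So $m(\Theta)$ coincides with $\mathcal Z$ near $m_0$, and $m$ has a smooth local right inverse $\varsigma$ with $\varsigma(m_0)=\vartheta_0$.

Let $\widehat\vartheta$ be the Stage I maximizer. The matrix $\widehat m=m(\widehat\vartheta)$ maximizes a product-multinomial likelihood over the compact set $m(\Theta)$, so it is consistent for $m_0$. All entries of $m_0$ and $p$ are positive. The population likelihood therefore has a nondegenerate maximum at $m_0$ on the manifold. By the implicit function theorem, with probability tending to one, $\widehat m$ is a fixed smooth function of the empirical frequencies of $(Z,G)$. So is $\widetilde\vartheta=\varsigma(\widehat m)$. Tildes will denote quantities computed at $\widetilde\vartheta$.

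*Naming.* Regard $Z$ as the record. The models $\widehat\vartheta$ and $\widetilde\vartheta$ give the same observed law. Apply Theorem 1 or Proposition 2, with $\widetilde\vartheta$ in the role of the truth. We obtain a nonempty proper set $E$ with $\widehat P_g(E)=\widetilde r(g)$ for all $g$.

Since $n\to\infty$, we have $\bar Y_g^*=\lambda_0+\lambda_1\widehat P_g(E)+o_P(1)$. So (4) is $o_P(1)$ at $E$. For any other set $E_1$, its square root is at least

$$
\lambda_1\,s_L(\widehat\Pi)\,\operatorname{dist}\big(1_E,\{a+b1_{E_1}:a\in\mathbb R,\ b\ge0\}\big)-o_P(1),
$$

where $s_L$ is the $L$th singular value. The distance is positive and takes finitely many values. Also, $s_L(\widehat\Pi)$ is bounded away from zero in probability, because $\widehat H$ is bounded and $\widehat H\widehat\Pi$ converges to a matrix of rank $L$.

Thus $\widehat E=E$ and $\widehat r=\widetilde r$ with probability tending to one. Since $0<r<1$, the logistic projection is a smooth function of $(r,p)$. The delta method gives the first assertion.

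*Validation.* In case (ii) the target is exposed, by the second example of Section 4. For an exposed target, in either case, (B1) and (B2) read

$$
\widetilde\Pi=T^{\mathsf T}\widehat\Pi,\qquad \operatorname{diag}(y_1)\,T^{\mathsf T}=T^{\mathsf T}\operatorname{diag}(1_E).
$$

Both kernel matrices have full row rank, so $\widetilde\Pi^+=\widehat\Pi^+(T^{\mathsf T})^{-1}$. Consequently,

$$
\widehat\Pi^+\operatorname{diag}(1_E)\,\widehat\Pi=\widetilde\Pi^+\operatorname{diag}(y_1)\,\widetilde\Pi .
$$

With probability tending to one, $\widehat\gamma_1$ is therefore a fixed smooth function of the frequencies of $(Z,G)$.

Its limit $\gamma_1$ satisfies $\Pi(p\gamma_1)=\operatorname{diag}(y_1)\Pi p$, where $p\gamma_1$ is the entrywise product. This says that $\mathbb E\{\gamma_1(G)\mid Y\}=Y_1$. Since $X\perp G\mid Y$,

$$
\mathbb E\{\gamma_1(G)\xi(X)\}=\mathbb E\{Y_1\xi(X)\}
$$

for every bounded $\xi$. The estimators of Stage III are thus centered at the correct limits.

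The indicators of $\{G=g,\ \sigma(X)>t\}$ and $\{Z=j,\ G=g\}$ form a Donsker class. The functions $\widehat S_a$ are differentiable transformations of the empirical means over this class. The functional delta method gives their joint weak convergence (van der Vaart, 1998, Chapters 19 and 20).

Finally, $\widehat{\mathrm{AUC}}$ is a smooth function of the frequencies of $(Z,G)$ and of finitely many bounded V-statistics of order two, one for each pair of genotypes. These are jointly asymptotically normal (van der Vaart, 1998, Chapter 12), and the delta method completes the proof. ∎
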